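\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Output and Order Bounds for Local Observers of Linearized Genetic Regulatory Networks with Reaction-Diffusion Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far observer design for genetic regulatory networks with reaction-diffusion terms can be improved if, as in the design of Han, Zhang, Wu and Wang, the correction is local in space. We study the error system linearized at a constant equilibrium, with isotropic diffusion, Dirichlet conditions, and gains that are invariant in space and time. The lower bounds hold on all sufficiently large cubes. For every $n$ we construct a delay-free network of $n$ genes with Hill regulation for which every pointwise gain, however large and even with stable memory, needs at least $n/2$ outputs. One output suffices with a nonlocal gain, except for countably many sizes of the cube. Since $n$ outputs always suffice, the bound is tight within a factor of two. We then allow gains that are polynomials in the Laplacian. Over delay-free networks with $n\ge2$ genes whose spatial modes are all observable from one output, the worst-case degree needed with one output lies between $4n^2-6n+1$ and $4n^2-2n+1$. With $r$ outputs, where $n/(2r)\ge4$ is an integer, there are such networks whose least degree is of order $n^2/r^2$. The lower bounds apply to every design for a class of time-varying delays that contains the zero delays.
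\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} equation models of genetic regulatory networks (GRNs) follow the concentrations of mRNAs and proteins. Transcription and translation bring delays into these models, and the motion of molecules brings reaction-diffusion terms. Stability criteria that account for both are available as linear matrix inequalities (LMIs) \cite{HZW}.

Usually only a few combinations of the concentrations are measured. Han, Zhang, Wu and Wang \cite{source} estimated the full state by a copy of the model, corrected at each point by constant matrices times the output error at that point. They obtained the matrices from LMIs. Their condition is only sufficient, so one may hope that better Lyapunov--Krasovskii functionals and better sensors would let such an observer work with far fewer outputs.

For well-mixed networks, sensor selection and observer design are studied in, e.g., \cite{Haber,Belgacem}. Near an equilibrium the Hautus test settles the question: the number of outputs needed is the largest geometric multiplicity of an eigenvalue in the closed right half-plane (see \cite{Yuan} for the analogue on controllability). With diffusion, the test applies to each spatial mode. The resulting gain depends on the mode and is therefore nonlocal. Bamieh, Paganini and Dahleh \cite{BPD} showed that optimal gains of this kind have exponentially decaying kernels, and Arbelaiz \textit{et al}. \cite{Arbelaiz} studied their spatial range. A theorem of Morse \cite{Morse} gives gains that are polynomial in the mode parameter, provided observability holds at every complex value of that parameter.

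A constant gain must serve all modes at once, and unequal diffusion can destabilize a stable reaction matrix \cite{Turing}. We know of no earlier result showing that this requirement can cost a number of outputs proportional to the size of the network.

In this paper we prove three such bounds, for linearized networks on large cubes whose Hautus bound equals one in the worst mode. Pointwise gains can need $n/2$ outputs. With one output, a gain that is polynomial in the Laplacian needs degree $4n^2+O(n)$ in the worst case, and we give a design that attains this. With $r$ outputs, the least degree can be of order $n^2/r^2$.

The obstruction comes from wave numbers that the domain does \emph{not} support. If many unstable dispersion curves meet at such a wave number, the characteristic function of the error system has a multiple root there, whatever the gain. The neighboring modes trap this root, and a local gain does not provide enough roots. The use of omitted values of holomorphic functions to rule out simultaneous stabilization is due to Blondel, Gevers, Mortini and Rupp \cite{BGMR}, who treated scalar plants. Our compactness step is a variant of Dufresnoy's normality theorem \cite{Dufresnoy}.

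Section II gives the model and three lemmas. Section III proves the bounds, Section IV contains two examples, and Section V concludes.

\textbf{Notation}
We write $\langle n\rangle=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\mathbb C_+=\{s:\re s>0\}$. The vector of ones is $\mathbf 1$, and $\adj$ is the adjugate. Inequalities between symmetric matrices refer to definiteness. Functions of $x$ carry the $L^2$ norm. We identify $\mathbb P^d$ with the nonzero complex polynomials of degree at most $d$, up to constant factors. The multiplicity of $\lambda$ as a root of a polynomial $h$ is $\ord_\lambda h$.

\section{Model description and preliminaries}

We take the GRN of \cite{source} in deviation form, with isotropic diffusion, on the cube $\Omega=[-L,L]^l$, $l\ge1$:
\begin{equation}\label{grn}
\begin{aligned}
\partial_t\bar m&=D\Delta\bar m-A\bar m+Wf(\bar p(t-\sigma(t),x)),\\
\partial_t\bar p&=D^*\Delta\bar p-C\bar p+B\bar m(t-\tau(t),x).
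\end{aligned}
\end{equation}
Here $\bar m,\bar p\in\mathbb R^n$ are the deviations of the mRNA and protein concentrations from a constant equilibrium $(m^*,p^*)$, and they vanish on $\partial\Omega$. The matrices $A,B,C,D,D^*$ are diagonal with positive entries $a_i,b_i,c_i,D_i,D_i^*$, and $W$ is the coupling matrix. The regulation is $f_i(y)=g(p_i^*+y)-g(p_i^*)$ for a Hill function $g$. We put $\Gamma=\diag(g'(p_i^*))$.

The Dirichlet eigenvalues of $-\Delta$ form the set
$$
\Lambda_L=\Bigl\{\tfrac{\pi^2}{4L^2}(k_1^2+\dots+k_l^2):k_i=1,2,\dots\Bigr\}.
$$
The distance from any $\lambda>0$ to $\Lambda_L$ tends to zero as $L\to\infty$. Enlarging the cube is equivalent to slowing all diffusion by a common factor.

There are $r$ outputs $z=E\col(\bar m,\bar p)$, where $E\in\mathbb R^{r\times2n}$ may be chosen freely. An observer is a copy of (\ref{grn}) with the added term $\mathcal K(z-\hat z)$, where $\hat z$ is the output of the copy.

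\begin{definition}
The observer is \emph{local of degree $j$} if
$$
(\mathcal Ky)(t)=\sum_{i=0}^{j}\int_{[0,\infty)}\mathrm d\mu_i(\theta)\,(-\Delta)^iy(t-\theta),
$$
where the $\mu_i$ are finite measures with values in $\mathbb R^{2n\times r}$ and $\Delta$ is the Dirichlet Laplacian. Its \emph{gain} is $K(s,\lambda)=\sum_i\lambda^i\int e^{-s\theta}\mathrm d\mu_i(\theta)$.
\end{definition}

Degree zero means a pointwise correction, possibly through delays and stable filters. The observer of \cite{source} is the case $j=0$, $E=\diag(M,N)$, with a constant gain $K=\diag(K_1,K_2)$.

Let the delays be constant, and linearize the error system along the trajectory $\bar m=\bar p=0$. Its characteristic function in the mode $\lambda$ is
\begin{equation}\label{chi}
\chi(s,\lambda)=\det\bigl(X(s,\lambda)+K(s,\lambda)E\bigr),
\end{equation}
where
$$
X(s,\lambda)=\begin{bmatrix}sI+A+\lambda D&-W\Gamma e^{-s\sigma}\\-Be^{-s\tau}&sI+C+\lambda D^*\end{bmatrix}.
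$$
The observer has a \emph{growing mode} if $\chi$ has a zero in $\mathbb C_+\times\Lambda_L$. The linearized error system then has an exponentially growing solution.

For zero delays, $X=sI-J_\lambda$ with
$$
J_\lambda=\begin{bmatrix}-A&W\Gamma\\B&-C\end{bmatrix}-\lambda\mathcal D,\qquad \mathcal D=\diag(D,D^*).
$$
In this case we call a memoryless observer \emph{convergent} if its linearized error system is exponentially stable in $L^2$. We call the network \emph{modally observable} from a row $E$ if $(E,J_\lambda)$ is observable for every $\lambda\in\Lambda_L$.

A modally observable network has a convergent nonlocal observer with one output. Indeed, $J_\lambda+J_\lambda^T\le-I$ in all but finitely many modes. Use zero gain in those modes and pole placement in the others.

The following lemmas will be needed.

\begin{lemma}[Zalcman's Lemma]\cite{Zalcman,AK}\label{zal}
Let $h_k:\mathbb C_+\to\mathbb P^d$ be holomorphic maps with no locally uniformly convergent subsequence. Then, along a subsequence, there are $s_k\to s_*\in\mathbb C_+$ and $\rho_k\downarrow0$ such that $h_k(s_k+\rho_k\zeta)$ converges locally uniformly in $\zeta\in\mathbb C$ to a nonconstant holomorphic map.
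\end{lemma}

\begin{lemma}[Root Trapping]\label{trap}
Let $L_k\to\infty$. Let $h_k:\mathbb C_+\to\mathbb P^d$ be holomorphic, and suppose that no polynomial $h_k(s)$ has a root in $\Lambda_{L_k}$. Then a subsequence converges locally uniformly to a holomorphic map $h$, and for each $\lambda>0$ the number $\ord_\lambda h(s)$ does not depend on $s$.
\end{lemma}

\begin{IEEEproof}
Let $h:U\to\mathbb P^d$ be a locally uniform limit either of a subsequence of $h_k$, with $U=\mathbb C_+$, or of rescaled maps as in Lemma \ref{zal}, with $U=\mathbb C$. Near any point of $U$ we represent the maps by polynomials with one fixed coefficient equal to one.

\emph{Step 1: the multiplicities are constant.}
Fix $\lambda>0$ and take $\lambda_k\in\Lambda_{L_k}$ with $\lambda_k\to\lambda$. Evaluating the $k$th map at $\lambda_k$ shows that $s\mapsto h(s)(\lambda)$ is locally a uniform limit of zero-free functions. By Hurwitz's theorem and the connectedness of $U$, it vanishes everywhere or nowhere.

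Put $o(\lambda)=\min_{s\in U}\ord_\lambda h(s)$ for $\lambda>0$. Let $q$ be the monic polynomial with these multiplicities and no other roots. Then $\tilde h=h/q$ is a holomorphic map into $\mathbb P^{d'}$, where $d'=d-\deg q$.

If $o(\lambda)=0$, then $\tilde h(\cdot)(\lambda)$ is zero-free by the above. If $o(\lambda)>0$, then $\tilde h(\cdot)(\lambda)$ is not identically zero, and it is the limit of the zero-free functions $\tilde h(\cdot)(\lambda')$ as $\lambda'\to\lambda$. By Hurwitz's theorem it is zero-free as well. Hence no $\tilde h(s)$ has a positive root, and $\ord_\lambda h(s)=o(\lambda)$ for all $s$.

\emph{Step 2: if $U=\mathbb C$, then $h$ is constant.}
Counting roots at infinity, $\tilde h(s)$ has $d'$ roots $\ell_i(s)$ on the Riemann sphere, all outside $[1,2]$. Let $\varphi$ map the complement of $[1,2]$ in the sphere conformally onto the unit disc. By the argument principle, the power sums $\sum_i\varphi(\ell_i(s))^k$ are holomorphic in $s$. They are bounded, hence constant by Liouville's theorem. The power sums determine the roots, so $h$ is constant.

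By Step 2 and Lemma \ref{zal}, a subsequence of $h_k$ converges. Step 1 applies to its limit.
\end{IEEEproof}

\begin{lemma}\label{hill}
Let $B=I$, $g(y)=y^2/(1+y^2)$ and $0<\gamma_i<2a_ic_i$ for $i\in\langle n\rangle$. Every entrywise nonnegative matrix $G$ sufficiently close to $\diag(\gamma_i)$ equals $W\Gamma$ for a network of activators at a positive equilibrium.
\end{lemma}

\begin{IEEEproof}
For activators the equilibrium equations are $Am^*=Wg(p^*)$ and $Cp^*=m^*$. Put $W=G\Gamma^{-1}$. Since $g(y)/g'(y)=y(1+y^2)/2$, the equations become
$$
2a_ic_ip_i^*=\sum_kG_{ik}\,p_k^*\bigl(1+(p_k^*)^2\bigr),\quad i\in\langle n\rangle.
$$
For $G=\diag(\gamma_i)$ they have the solution $p_i^*=(2a_ic_i/\gamma_i-1)^{1/2}$, with nonsingular Jacobian $\diag(-2\gamma_i(p_i^*)^2)$. The implicit function theorem gives the claim.
\end{IEEEproof}

\section{Observer design and its limits}

We first give an obstruction that applies to every network, then a design with one output, and then networks on which the two nearly meet. Define
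$$
\delta(\lambda)=\max_{s\in\mathbb C_+}\dim\ker X(s,\lambda),\quad
S_r=\sum_{\lambda>0}2\Bigl\lceil\frac{(\delta(\lambda)-r)_+}{2}\Bigr\rceil .
$$
The sum may be infinite. It runs over all positive $\lambda$, whereas the Hautus test looks only at $\lambda\in\Lambda_L$.

\begin{theorem}\label{obstruction}
Fix a network (\ref{grn}) with constant delays, and integers $r\ge1$, $j\ge0$. If
\begin{equation}\label{count}
S_r>2n+r(j-1)_+,
\end{equation}
then there is an $L_0$ such that, for $L\ge L_0$, every local observer of degree $j$ with at most $r$ outputs has a growing mode. The output matrix and the gain may depend on $L$.
\end{theorem}

\begin{IEEEproof}
Put $d=2n+r(j-1)_+$. Expand (\ref{chi}) in the minors of $KE$ and the complementary minors of $X$. Only minors of $KE$ of size $k\le r$ contribute, and they give terms of degree at most $kj+2n-k\le d$ in $\lambda$. Thus $\chi$ is a polynomial of degree at most $d$ in $\lambda$, with coefficients holomorphic on $\mathbb C_+$.

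Suppose that the theorem fails. Then there are $L_k\to\infty$ and observers without growing modes, with characteristic functions $\chi_k$. Apply Lemma \ref{trap} to $h_k(s)=\chi_k(s,\cdot)$. Let $h$ be the limit, and let $o(\lambda)$ be the common value of $\ord_\lambda h(s)$.

Fix $\lambda_0>0$ and choose $s_0\in\mathbb C_+$ attaining $\delta(\lambda_0)$. At $(s_0,\lambda_0)$ the kernel of $X+KE$ contains $\ker X\cap\ker E$, which has dimension at least $\delta(\lambda_0)-r$. The determinant of a polynomial matrix vanishes at least to the order of its corank. Hence $\ord_{\lambda_0}h_k(s_0)\ge\delta(\lambda_0)-r$ for every $k$. This condition is closed, so
\begin{equation}\label{mult}
o(\lambda_0)\ge(\delta(\lambda_0)-r)_+ .
\end{equation}

Next let $\lambda\in\Lambda_{L_k}$. The function $\chi_k(\cdot,\lambda)$ is real and zero-free on $(0,\infty)$. It behaves like $s^{2n}$ as $s\to\infty$, since $K(\cdot,\lambda)$ is bounded. Therefore $\chi_k(1,\lambda)>0$. Divide $\chi_k(1,\cdot)$ by its norm and pass to a convergent subsequence. The limit is a real polynomial that represents $h(1)$ and is nonnegative on $(0,\infty)$. Hence every $o(\lambda)$ is even.

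Together with (\ref{mult}), this gives
$$
S_r\le\sum_{\lambda>0}\ord_\lambda h(1)\le d,
$$
contrary to (\ref{count}).
\end{IEEEproof}

\begin{theorem}\label{design}
Let the delays be zero and let $L>0$. If the network is modally observable from a row $E$, then it has a convergent memoryless local observer with this output and with degree $4n^2-2n+1$.
\end{theorem}

\begin{IEEEproof}
Put $\chi_0=\det(sI-J_\lambda)$. For a column $K$,
\begin{equation}\label{rankone}
\chi=\chi_0+E\adj(sI-J_\lambda)K .
\end{equation}
Let $d_1,\dots,d_{2n}$ be the diagonal entries of $\mathcal D$, with minimum $d_0$. Define
$$
\chi_1=\prod_{i=1}^{2n}\bigl(s+(1+\lambda)d_i\bigr),\qquad \psi=\partial_s\chi_1 .
$$

For $0\le k<2n$, let $R_k(\lambda)$ and $\psi_k(\lambda)$ be the coefficients of $s^{2n-1-k}$ in $E\adj(sI-J_\lambda)$ and in $\psi$. Both have degree at most $k$. Let $R$ be the matrix with rows $R_k$, and put
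$$
\omega=\det R,\qquad v=(\adj R)\col(\psi_0,\dots,\psi_{2n-1}).
$$
A vector in $\ker R(\lambda)$ is unobservable, so $\omega$ has no zero on $\Lambda_L$. By Cramer's rule, $\omega$ and $v$ have degree at most $0+1+\dots+(2n-1)=n(2n-1)$. Moreover,
\begin{equation}\label{cramer}
E\adj(sI-J_\lambda)v=\omega\psi .
\end{equation}

Let $\re s\ge0$ and $\lambda\ge0$. By Rolle's theorem, the roots of $\psi(\cdot,\lambda)$ are real and at most $-(1+\lambda)d_0$. So $|\psi|$ is at least a positive constant times $(|s|+1+\lambda)^{2n-1}$. The polynomial $\chi_0-\chi_1$ has total degree at most $2n-1$. Hence $|\chi_0-\chi_1|\le c|\psi|$ for a constant $c$.

Also, $2n\chi_1/\psi$ is the harmonic mean of the numbers $s+(1+\lambda)d_i$. They lie in the half-plane $\re\zeta\ge(1+\lambda)d_0$, whose image under $\zeta\mapsto1/\zeta$ is convex. Their harmonic mean therefore lies in the same half-plane, and
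\begin{equation}\label{pr}
\re\frac{\chi_0}{\psi}\ge\frac{(1+\lambda)d_0}{2n}-c .
\end{equation}

Choose $\lambda_*$ such that, for $\lambda\ge\lambda_*$, the right side of (\ref{pr}) is positive and $J_\lambda+J_\lambda^T<0$. Choose $\kappa>0$ with $\kappa\omega^2>c$ at the finitely many points of $\Lambda_L$ below $\lambda_*$. With $j=2n(2n-1)+1$, the gain is
\begin{equation}\label{gain}
K(\lambda)=\kappa\,\omega(\lambda)v(\lambda)+\varepsilon\lambda^jE^T .
\end{equation}

Consider first the modes below $\lambda_*$. For $\varepsilon=0$, (\ref{rankone})--(\ref{pr}) give $\re(\chi/\psi)>0$, so $J_\lambda-KE$ is Hurwitz. Fix $\varepsilon>0$ small enough to preserve this.

For $\lambda\ge\lambda_*$ we have
$$
\frac{\chi}{\chi_0}=1+\kappa\omega^2\frac{\psi}{\chi_0}+\varepsilon\lambda^jE(sI-J_\lambda)^{-1}E^T .
$$
The last two terms have nonnegative real parts by the choice of $\lambda_*$. So these modes are Hurwitz too.

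It remains to obtain uniformity as $\lambda\to\infty$. Since $\deg(\omega v)<j$, we can write $K=\varepsilon\lambda^j(E^T+u)$ with $u\to0$. The symmetric matrix
$$
Q=I+\frac{uE+E^Tu^T}{EE^T}-\frac{(Eu)E^TE}{(EE^T)^2}
$$
tends to $I$ and satisfies $K=\varepsilon\lambda^jQE^T$. For large $\lambda$,
\begin{multline*}
(J_\lambda-KE)Q+Q(J_\lambda-KE)^T\\
=J_\lambda Q+QJ_\lambda^T-2\varepsilon\lambda^jQE^TEQ\le-\lambda d_0I .
\end{multline*}
Thus all but finitely many modes obey a common exponential bound, and the others are Hurwitz. Parseval's identity gives exponential stability in $L^2$.
\end{IEEEproof}

\begin{theorem}\label{main}
In each of the following cases there are a delay-free network with $n$ genes and Hill coefficient two, and a number $L_0$, such that the statement holds for all $L\ge L_0$.
\begin{enumerate}
\item[(a)] Let $n\ge1$. Every local observer of degree zero or one with fewer than $n/2$ outputs has a growing mode.
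\item[(b)] Let $n\ge2$. Every local observer with one output and degree less than $4n^2-6n+1$ has a growing mode.
\item[(c)] Let $n=2r\nu$ with integers $r\ge1$, $\nu\ge4$. Every local observer with $r$ outputs and degree less than $2\nu^2-6\nu+1$ has a growing mode.
\end{enumerate}
For all but countably many $L$, each of these networks is modally observable from the total protein concentration $E_0=[\,0\ \ \mathbf 1^T]$. For such $L$, the network in (c) has a convergent local observer with $r$ outputs and degree $16\nu^2-4\nu+1$. If the diffusion coefficients are replaced by a common value, each network has a convergent observer with output $E_0$ and a constant gain.
\end{theorem}

\begin{IEEEproof}
We use one family of genes throughout. For $\alpha\in[0,3)$ and $\eta\in\{0,1\}$, put $\rho=\sqrt{1+\alpha}$, $b=1$ and
\begin{equation}\label{gene}
\begin{gathered}
a=14\rho^2-4+\rho,\qquad c=14\rho^2-4-\rho,\\
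D=2-\rho,\qquad D^*=2+\rho,\\
\gamma=196\rho^4-0.53\rho^2+10^{-4}-\eta\alpha^2 .
\end{gathered}
\end{equation}
These numbers are positive. Since $\rho\ge1$,
$$
2ac-\gamma\ge196\rho^4-225.47\rho^2+31.9999>0,
$$
so Lemma \ref{hill} applies.

The dispersion polynomial of the gene is
$$
F=(s+a+\lambda D)(s+c+\lambda D^*)-\gamma .
$$
With $w=s+2\lambda-4$ and $y=\lambda-1$, the two factors are $w+14\rho^2\mp\rho y$. Hence
\begin{equation}\label{pencil}
\begin{gathered}
F=\Phi+(1+\alpha)\Psi+\eta\alpha^2,\\
\Phi=w^2-10^{-4},\qquad\Psi=28w-y^2+0.53 .
\end{gathered}
\end{equation}
The common complex zeros $(s,\lambda)$ of $\Phi$ and $\Psi$ are exactly
\begin{equation}\label{base}
(3.81,\,0.1),\ (2.99,\,0.5),\ (0.99,\,1.5),\ (0.21,\,1.9).
\end{equation}

In a network of such genes with $W\Gamma=G$, a vector $\col(m,p)$ lies in $\ker X$ exactly when $m=(sI+C+\lambda D^*)p$ and
\begin{equation}\label{kernel}
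\diag(F_i)\,p=\bigl(G-\diag(\gamma_i)\bigr)p .
\end{equation}

\emph{Case (a).} Take $\eta=0$, distinct $\alpha_1,\dots,\alpha_n$, and $G=\diag(\gamma_i)$. Every $F_i$ vanishes at the four points (\ref{base}), so $S_r\ge4(n-r)$. This exceeds $2n$ when $r<n/2$, and Theorem \ref{obstruction} applies. If there are no outputs, the unstable root at $\lambda=0.5$ persists for nearby $\lambda$ and gives a growing mode for large $L$.

\emph{Case (b).} Take $\eta=1$, $\alpha_i=2^i\varepsilon$ and $G=\diag(\gamma_i)$. For $i\ne k$, (\ref{pencil}) shows that $F_i=F_k=0$ exactly when $\Psi=-\alpha_i-\alpha_k$ and $\Phi=\alpha_i+\alpha_k+\alpha_i\alpha_k$. Equivalently,
$$
\begin{aligned}
w&=\pm\sqrt{10^{-4}+\alpha_i+\alpha_k+\alpha_i\alpha_k},\\
y^2&=0.53+\alpha_i+\alpha_k+28w .
\end{aligned}
$$
For small $\varepsilon>0$ these are four real points, one near each point of (\ref{base}). They satisfy
$$
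y^2=0.53\pm0.28+(1\pm1400)(2^i+2^k)\varepsilon+O(\varepsilon^2).
$$
The sums $2^i+2^k$, $i<k$, are distinct. So for small $\varepsilon$ we obtain $4\binom n2$ crossings with $s>0$ and with distinct positive values of $\lambda$. At each of them $\delta(\lambda)\ge2$. Thus $S_1\ge4n^2-4n$, and (\ref{count}) holds for $j\le4n^2-6n$.

\emph{Case (c).} Take $2r$ mutually uncoupled modules, each consisting of the $\nu$ genes of case (b). In module $h$ put
$$
G_h=\diag(\gamma_1,\dots,\gamma_\nu)+\theta_h\mathbf 1\mathbf 1^T,
$$
where $\theta_1,\dots,\theta_{2r}$ are distinct, positive, and small enough for Lemma \ref{hill}. Where $F_i=F_k=0$, the difference of the $i$th and $k$th unit vectors solves (\ref{kernel}) in every module. Hence $\delta(\lambda)\ge2r$ for $4\binom\nu2$ values of $\lambda$, and $S_r\ge2r\nu(\nu-1)$. Since $2n=4r\nu$, (\ref{count}) holds for $j\le2\nu^2-6\nu$.

\emph{Observability.} In each case, let $Z$ be the set of $\lambda$ for which two different polynomials $F_i(\cdot,\lambda)$ of the family have a common complex root. We have shown that $Z$ is a finite set of positive numbers. Let $\lambda\notin Z$ and $s\in\mathbb C$, so that at most one $F_i$ vanishes. By the Hautus test, it suffices to show that $\mathbf 1^Tp\ne0$ for every solution $p\ne0$ of (\ref{kernel}).

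In cases (a) and (b), $p$ has exactly one nonzero entry. In case (c), let $p^h$ be the part of $p$ in module $h$, and put $\zeta_h=\mathbf 1^Tp^h$. Then $F_ip_i^h=\theta_h\zeta_h$ for all $i$. If $\zeta_h=0$, then $p^h$ has at most one nonzero entry and zero sum, so $p^h=0$. If $\zeta_h\neq0$, then no $F_i$ vanishes and $\theta_h\sum_i1/F_i=1$, which can hold for only one $h$. In all cases $\mathbf 1^Tp\ne0$.

The set $\Lambda_L$ meets $Z$ for only countably many $L$, which proves modal observability. The same argument applies to any two modules of (c). Divide the modules into $r$ pairs and apply Theorem \ref{design} to each pair of $2\nu$ genes. This gives degree $16\nu^2-4\nu+1$.

Finally, $0\notin Z$, so some constant $K$ makes $J_0-KE_0$ Hurwitz. If $\mathcal D$ is a multiple of $I$, this gain serves all modes uniformly.
\end{IEEEproof}

Three remarks relate these theorems to \cite{source} and state their scope.

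\begin{remark}
The criterion of \cite{source} gives one pair of gains for all delays with $0\le\tau(t)\le\bar\tau$ and $0\le\sigma(t)\le\bar\sigma$ whose derivatives obey given nonnegative bounds. This class always contains the zero delays. Hence no refinement of the criterion can succeed on the network of Theorem \ref{main}(a), for $L\ge L_0$, if $M$ and $N$ have fewer than $n/2$ rows together. By the principle of linearized instability \cite[Theorem 5.1.3]{Henry}, the zero solution of the nonlinear error system is then unstable.

If the concentrations themselves vanish on $\partial\Omega$, as in the original model of \cite{source}, a positive equilibrium is not constant. The bound then still applies to every criterion that uses only the sector condition on the regulation, since $p\mapsto\Gamma p$ lies in the sector.
\end{remark}

\begin{remark}
The bound $n/2$ is tight within a factor of two. Measure all $n$ proteins and take $K_1=0$, $K_2=kI$. If $\xi$ is a Lipschitz constant of $f$, the errors satisfy
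$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}\|m\|&\le-(\min_ia_i)\|m\|+\xi\|W\|\,\|p(t-\sigma(t))\|,\\
\tfrac{\mathrm d}{\mathrm dt}\|p\|&\le-k\|p\|+\|B\|\,\|m(t-\tau(t))\| .
\end{aligned}
$$
If $k\min_ia_i>\xi\|W\|\|B\|$, comparison with decaying exponentials shows that they tend to zero for all bounded delays.

For one output, Theorems \ref{design} and \ref{main}(b) determine the leading constant. Over delay-free, modally observable networks with $n\ge2$ genes, the worst-case degree lies between $4n^2-6n+1$ and $4n^2-2n+1$. Memory in the gain does not change the leading term.
\end{remark}

\begin{remark}
The results have the following limits.
\begin{enumerate}
\item The number $L_0$ comes from compactness and is not explicit. Gains that vary with $x$ or $t$ are not covered.
\item The designs in Theorems \ref{design} and \ref{main} concern the linearized, delay-free error. They inject each output into both the mRNA and the protein equations.
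\item Cases (a) and (c) use exact coincidences of dispersion curves. For fixed $L\ge L_0$ and constant gains with $\|KE\|$ below any prescribed bound, their lower bounds persist under small perturbations of the network. This is because those matrices $KE$ form a compact set and having a growing mode is an open condition. We do not claim persistence for unbounded gains.
\end{enumerate}
\end{remark}

\section{Illustrative examples}

The first example is a small instance of Theorem \ref{main}(a). The second shows that large differences in diffusion are not needed.

\begin{example}
In (\ref{gene}) take $\eta=0$ and $\rho=1,\,1.2,\,1.5$. Then $B=I$ and
$$
\begin{gathered}
A=\diag(11,\,17.36,\,29),\quad C=\diag(9,\,14.96,\,26),\\
D=\diag(1,\,0.8,\,0.5),\quad D^*=\diag(3,\,3.2,\,3.5),\\
W\Gamma=\diag(195.4701,\,405.6625,\,991.0576).
\end{gathered}
$$
These values are exact. All three dispersion curves pass through the points (\ref{base}). For instance, at $(2.99,0.5)$ the products of the two linear factors are $14.49\cdot13.49$, $20.75\cdot19.55$ and $32.24\cdot30.74$, which are the entries of $W\Gamma$.

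For rational $L$ the elements of $\Lambda_L$ are irrational, so the total protein concentration observes every mode. However, $S_1=8$, and (\ref{count}) holds for $j\le2$. On a large cube, a local observer with any single output must therefore apply at least the third power of the Laplacian to it.
\end{example}

\begin{example}
Fix a small $\beta>0$ and let
$$
F=(s+1+\lambda)\bigl(s+1+(1+\beta)\lambda\bigr)-\tfrac32 .
$$
The nondegenerate hyperbola $F=0$ has an arc in the quadrant $s>0$, $\lambda>0$. Choose four points of this arc with distinct $\lambda$, and join them in pairs by two lines. Let $P$ be the product of affine functions defining these lines. The four points are the only common zeros of $F$ and $P$.

For small $\alpha$, the quadratic part of $F+\alpha P$ has two distinct real linear factors. Matching the remaining coefficients writes $F+\alpha P$ as a positive multiple of the dispersion polynomial of a gene, with parameters close to those of $F$. Lemma \ref{hill} applies because $3/2<2$.

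Take $n$ uncoupled genes with distinct small values of $\alpha$. The proof of Theorem \ref{main}(a) applies to them, and all $2n$ diffusion coefficients lie in $[1-\beta,1+2\beta]$. With equal coefficients, one output and a constant gain suffice. With these nearly equal coefficients, every pointwise gain needs at least $n/2$ outputs on all sufficiently large cubes.
\end{example}

\section{Conclusions}

We have bounded what local corrections can achieve for linearized GRNs with reaction-diffusion terms on large cubes. Pointwise gains can need $n/2$ outputs when one output observes every mode, so no improvement of the LMI conditions can remove this cost. Spatial derivatives of the outputs can replace the missing sensors. For delay-free, modally observable networks and one output, the worst-case degree in the Laplacian is $4n^2+O(n)$. Two questions remain open: the exact worst-case number of outputs between $n/2$ and $n$, and whether degree $O(n^2/r^2)$ suffices with $r$ outputs for every modally observable network.

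\end{document}
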